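\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bep}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\cw}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
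\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional Confidence Intervals for Linear Time Series\\ without Weak Dependence or Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beutner, Heinemann and Smeekes justify confidence intervals for conditional objects by splitting a stationary, weakly dependent sample. For linear models we remove the split, stationarity and weak dependence. We assume i.i.d.\ finite-variance innovations whose law dominates a multiple of Lebesgue measure on some interval, an estimator with a root-$T$ martingale expansion uncorrelated with the innovations, and the usual delta-method conditions. The full-sample interval then has asymptotically correct coverage given its target and any $o(T)$ preselected observations or linear combinations of observations. With four moments, this covers ARFIMA models of every real order of integration. The main tool is a central limit theorem conditional on $o(T)$ arbitrary linear functionals of the innovations. For expansions correlated with the innovations we give a necessary and sufficient condition under finite Fisher information. The order $o(T)$ is sharp, and the justification fails for a unit root estimated by least squares. For stationary nonlinear models with predictive densities and shift-stable estimators, ergodicity can replace weak dependence if the conditioning window grows slowly enough.
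\end{abstract}

\section{Introduction}

An estimated conditional mean or variance depends on the data twice: through the observations it extrapolates and through the estimated parameters. A confidence interval for it should be assessed with the former held fixed, although its width reflects the randomness of the latter. Since both come from one sample, it is not evident that the interval reported in practice has any conditional coverage property.

The textbook way out is to suppose that the parameters were estimated from an independent copy of the series \citep[p.~95]{Lut}. \citet{Phi} analyses the actual conditional distribution in the Gaussian AR(1), and \citet{Gos} treats autoregressions near a unit root. The closest work to ours is \citet{BHS}, henceforth BHS.\footnote{Numbered statements of BHS refer to the arXiv version of January 2019.} Their Theorem~1 shows that the conditional law of a sample-split forecast merges with the law obtained from two independent processes, provided the series is strictly stationary and weakly dependent. \citet{BHS19} verify weak dependence for ARMA and GARCH-type models through mixing. Two questions remain. First, BHS name weak dependence as their more serious limitation, since it excludes integrated processes, and they consider it hard to relax. Second, their coverage theorem does not treat the full-sample interval. Their Theorem~3 places its centre within $o_p(1)$ of the sample-split centre, which does not transfer coverage between shrinking intervals. For fractional models, \citet{CHI} obtain the same-realization mean squared prediction error, but this is an unconditional quantity.

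We answer both questions for linear models. The innovations are i.i.d.\ with finite variance and satisfy a Doeblin condition, and the estimator has a root-$T$ martingale expansion. If this expansion is uncorrelated with the innovations, as is typical for parameters that govern the dynamics, then under delta-method conditions the full-sample forecast itself has the merging property and the standard interval has correct conditional coverage. The conditioning information may contain the target and any $o(T)$ preselected linear combinations of the observations. The conditioning argument places no restriction on the filter that generates the series. In particular it applies to ARFIMA models with an estimated memory parameter of any size. If the expansion is correlated with the innovations, we characterize the permissible conditioning under finite Fisher information. We also give a more limited result for ergodic nonlinear models, and counterexamples that delimit the theory.

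The main step is a central limit theorem conditional on $o(T)$ arbitrary linear functionals. Classical conditional limit theorems fix the number of conditioning sums \citep{Hol,DT}, condition on the past \citep{DM}, or concern most directions of a low-dimensional projection \citep{Leeb}. They do not apply to nearly $T$ functionals with unrestricted coefficients. Our proof borrows several devices. These are exchangeable pairs \citep{Ste}, developed for conditional limits by \citet{DT}; the extraction of a smooth component from a Doeblin law \citep{BC}; square-root weights for reversible moves \citep{Zan}; and a leave-one-out count of the kind used in matrix sampling by \citet{Coh}. The nonlinear result builds on the mixing limit theorems of \citet{Eag} and \citet{Zwe}.

Section~\ref{s:setup} sets up the problem. Section~\ref{s:main} contains the limit theorem and the results on merging and coverage. Section~\ref{s:lim} gives the counterexamples and Section~\ref{s:con} concludes. Appendix~\ref{a:A} proves the theorems, and Appendix~\ref{a:B} the lemmas and corollaries.

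\section{General Setup}\label{s:setup}

\subsection{The Prediction Function}

We observe $\X_{1:T}=(X_1,\dots,X_T)'$ and write $\cI_{t:T}=\sigma(X_t,\dots,X_T)$. The target is a random variable $\psi_{T+1}$, such as the conditional mean of $X_{T+1}$. It is approximated by $\psi^s_{T+1}(\theta_0)$, where the \emph{prediction function} $\psi^s_{T+1}(\theta)$ is computed from $\X_{1:T}$ and $\theta_0\in\R^r$ is unknown. For an estimator $\hat\theta_T=\hat\theta(\X_{1:T})$ with rate $m_T\to\infty$, put
\[
Z_T=m_T(\hat\theta_T-\theta_0),\qquad w_T=\frac{\partial\psi^s_{T+1}(\theta_0)}{\partial\theta}.
\]
Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_{op}$ the operator norm. In models driven by i.i.d.\ innovations $\{\varepsilon_t\}_{t\in\mathbb Z}$ we write $\cF_t=\sigma(\varepsilon_s:s\le t)$ and $\bep=(\varepsilon_1,\dots,\varepsilon_T)'$.

\begin{example}\label{ex:ar}
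In the stationary AR(1) model $X_t=\theta_0X_{t-1}+\varepsilon_t$ with $|\theta_0|<1$, we have $\psi_{T+1}=\theta_0X_T$, $\psi^s_{T+1}(\theta)=\theta X_T$ and $w_T=X_T$. We estimate $\theta_0$ by least squares.
\end{example}

\begin{example}\label{ex:fi}
With $B$ the lag operator, the ARFIMA model is
\[
X_t=(1-B)^{-\delta_0}\big(u_t\ind\{t>0\}\big),\qquad \alpha_0(B)u_t=\beta_0(B)\varepsilon_t ,
\]
where $u_t$ is stationary and $\delta_0$ is any real number. The parameter $\theta$ consists of $\delta$ and the free coefficients of polynomials $\alpha,\beta$ of given orders with $\alpha(0)=\beta(0)=1$. The parameter space is the product of a compact interval and a compact set on which $\alpha$ and $\beta$ have no zeros in $|z|\le1$. The true value is interior, and $\alpha_0,\beta_0$ are coprime and of full degree. Write
\[
\pi(z;\theta)=(1-z)^\delta\frac{\alpha(z)}{\beta(z)}=\sum_{j\ge0}\pi_j(\theta)z^j,\qquad e_t(\theta)=\sum_{j=0}^{t-1}\pi_j(\theta)X_{t-j}.
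\]
The estimator minimizes $\sum_{t\le T}e_t(\theta)^2$. The target is $\psi_{T+1}=\EE[X_{T+1}|\cF_T]$, and $\psi^s_{T+1}(\theta)=-\sum_{j=1}^T\pi_j(\theta)X_{T+1-j}$. Long memory and integration of any order are included.
\end{example}

\subsection{Three Conditional Distributions}

Let $\Y_{1:T}$ be a sample from an independent copy of the process. For $T_E<T_P\le T$, let $\psi^c_{T+1}$ be the prediction function with $X_1,\dots,X_{T_P-1}$ replaced by constants. BHS compare the two-independent-processes and sample-split distributions
\begin{align*}
F_T^{2IP}(\tau|\cI_{1:T})&=\PP\big[m_T\big(\psi^s_{T+1}(\hat\theta(\Y_{1:T}))-\psi_{T+1}\big)\le\tau\,\big|\,\cI_{1:T}\big],\\
F_T^{SPL}(\tau|\cI_{T_P:T})&=\PP\big[m_T\big(\psi^c_{T+1}(\hat\theta(\X_{1:T_E}))-\psi_{T+1}\big)\le\tau\,\big|\,\cI_{T_P:T}\big].
\end{align*}
Our main object is the standard forecast, which uses every observation for both purposes. Given a $\sigma$-algebra $\cG_T$, its distribution is
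\[
F_T^{STA}(\tau|\cG_T)=\PP\big[m_T\big(\psi^s_{T+1}(\hat\theta_T)-\psi_{T+1}\big)\le\tau\,\big|\,\cG_T\big].
\]
The choice $\cG_T=\cI_{1:T}$ leaves no estimation uncertainty. The question is how much $\cG_T$ may contain.

\subsection{Linear Conditioning}

For a nonrandom $k_T\times T$ matrix $A_T$, let $P_T$ be the orthogonal projection onto its row space and put
\begin{equation}\label{e:H}
\cH_T=\cF_0\vee\sigma(A_T\bep).
\end{equation}

\begin{definition}
A model is \emph{linear} if each of $X_1,\dots,X_T$, $\psi_{T+1}$ and the coordinates of $w_T$ is the sum of an $\cF_0$-measurable variable and a linear combination of $\varepsilon_1,\dots,\varepsilon_T$ with nonrandom coefficients.
\end{definition}

Both examples are linear. In a linear model, for any nonrandom $\mathcal J_T\subseteq\{1,\dots,T\}$,
\begin{equation}\label{e:G}
\cG_T=\sigma\big(\psi_{T+1},\,w_T,\,X_t:t\in\mathcal J_T\big)
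\end{equation}
is contained in some $\cH_T$ with $k_T=|\mathcal J_T|+r+1$. The same holds with linear combinations of observations in place of the $X_t$. Given \eqref{e:G} the target is exactly a constant, even when it depends on the whole sample. The matrix $A_T$ may depend on $\theta_0$, as it is never used to compute an interval.

\section{Asymptotic Justification}\label{s:main}

We identify laws with their cdfs. Let $d_{BL}(F,G)$ be the supremum of $|\int h\,d(F-G)|$ over functions $h$ whose supremum norm and Lipschitz constant sum to at most one. As in BHS, random laws $F_T$ and $G_T$ \emph{merge in probability} if $d_{BL}(F_T,G_T)\pto0$. We write $V_T|\cG_T\cw G$ if the conditional law of $V_T$ given $\cG_T$ merges in probability with a fixed law $G$.

\subsection{A Conditional Central Limit Theorem}

The first assumption is what the delta method needs. It follows from Assumption~1 of BHS applied to the full sample.

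\begin{assumption}\label{as:1}(\emph{General Assumptions})
\begin{enumerate}
\item[1.a] (\emph{Estimator}) $Z_T$ converges in distribution to a law $G_\infty$.
\item[1.b] (\emph{Smoothness}) $\psi^s_{T+1}$ is twice differentiable on a fixed ball around $\theta_0$. Both $w_T$ and the supremum of the norm of the Hessian over this ball are $O_p(1)$.
\item[1.c] (\emph{Initial Condition}) $m_T(\psi^s_{T+1}(\theta_0)-\psi_{T+1})=o_p(1)$.
\end{enumerate}
\end{assumption}

The second takes the place of stationarity and weak dependence of $\{X_t\}$.

\begin{assumption}\label{as:2}(\emph{Linear Conditioning})
\begin{enumerate}
\item[2.a] (\emph{Innovations}) The $\varepsilon_t$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$. Their law dominates a positive multiple of Lebesgue measure on some nonempty open interval.
\item[2.b] (\emph{Expansion}) $m_T=\sqrt T$ and $Z_T=S_T+o_p(1)$, where $S_T=T^{-1/2}\sum_{t=1}^Td_t$ and $d_t=d(\varepsilon_t,\varepsilon_{t-1},\dots)$ is square integrable with $\EE[d_t|\cF_{t-1}]=0$. We set $\Upsilon=\EE[d_td_t']$ and $b=\EE[d_t\varepsilon_t]/\sigma$.
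\item[2.c] (\emph{Dimension}) $k_T=o(T)$, and $w_T$ is $\cH_T$-measurable.
\item[2.d] (\emph{Orthogonality}) Either $b=0$, or $\varepsilon_t$ has finite Fisher information and $\|P_T\one\|^2=o(T)$, where $\one=(1,\dots,1)'$.
\end{enumerate}
\end{assumption}

Finite Fisher information means an absolutely continuous density $f$ with $\int (f')^2/f<\infty$. The Doeblin condition 2.a is much weaker: it allows atoms, jumps in the density and gaps in the support. We have $b=0$ whenever $d_t$ is a function of $\varepsilon_t$ times a centred $\cF_{t-1}$-measurable vector. In Example~\ref{ex:ar}, for instance, $d_t=(1-\theta_0^2)X_{t-1}\varepsilon_t/\sigma^2$.

\begin{theorem}[Conditional Central Limit Theorem]\label{t:clt}
Let Assumption 2.a hold, let $d_t$ be any sequence of the form described in 2.b, and put $U_T=\sum_{t=1}^T\varepsilon_t/(\sigma\sqrt T)$. Let $A_T$ be any nonrandom matrices with $k_T=o(T)$ rows.
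\begin{enumerate}
\item We have $(S_T-bU_T)\,|\,\cH_T\cw N(0,\Upsilon-bb')$. In particular, $S_T|\cH_T\cw N(0,\Upsilon)$ if $b=0$.
\item If $b\ne0$ and $\varepsilon_t$ has finite Fisher information, then $S_T|\cH_T\cw N(0,\Upsilon)$ if and only if $\|P_T\one\|^2=o(T)$.
\end{enumerate}
\end{theorem}

Since the sequence $A_T$ is arbitrary, the convergence in part~1 is uniform over all matrices with $k_T$ rows. The proof uses no separation in time. It sets aside a small random fraction of the innovations, drawn from a smooth component of their law. Most other innovations can then be redrawn, and their effect on $A_T\bep$ cancelled exactly by a small shift of those set aside. This leaves enough randomness for a central limit theorem.

\begin{remark}
An estimated intercept typically gives $b\neq0$. In a causal stationary autoregression of finite order with intercept, conditioning on $X_t$, $t\in\mathcal J_T$, corresponds to taking rows of a triangular Toeplitz matrix with summable entries and a banded inverse. Hence $\|A_T\one\|^2=O(|\mathcal J_T|)$ and $A_TA_T'\succeq cI$ for some $c>0$, so that $\|P_T\one\|^2=O(|\mathcal J_T|)$. The criterion in part~2 therefore holds for any $o(T)$ observations.
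\end{remark}

\subsection{Merging of 2IP and STA in Probability}

For nonlinear models we use the following alternative to Assumption~\ref{as:2}. It allows any rate $m_T$ and any limit $G_\infty$.

\begin{assumption}\label{as:3}(\emph{Ergodic Models})
\begin{enumerate}
\item[3.a] (\emph{Process}) $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and ergodic. The law of $X_1$ given $X_0,X_{-1},\dots$ almost surely has a density with respect to a fixed $\sigma$-finite measure.
\item[3.b] (\emph{Shift Stability}) $m_T\big(\hat\theta(\X_{1:T})-\hat\theta(\X_{0:T-1})\big)=o_p(1)$.
\item[3.c] (\emph{Gradient}) $w_T=w(X_T,X_{T-1},\dots)+o_p(1)$ for a fixed measurable function $w$.
\end{enumerate}
\end{assumption}

Condition 3.b holds for asymptotically linear estimators whose influence terms are a fixed function of the current and past observations. Condition 3.c is part of Assumption~1 of BHS.

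\begin{theorem}[Merging of 2IP and STA]\label{t:merge}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item Under Assumption~\ref{as:2}, $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{STA}(\cdot|\cG_T)$ merge in probability whenever $\sigma(w_T)\subseteq\cG_T\subseteq\cH_T$.
\item Under Assumption~\ref{as:3}, there are integers $\bar k_T\to\infty$, depending on the model, such that they merge in probability for $\cG_T=\cI_{T-k_T+1:T}$ whenever $k_T\to\infty$ and $k_T\le\bar k_T$.
\end{enumerate}
\end{theorem}

The conclusion of Theorem~1 of BHS also holds without their stationarity and weak dependence conditions.

\begin{corollary}[Merging of 2IP and SPL]\label{c:spl}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\cI_{T_P:T}\subseteq\cH_T$. Suppose that $T_E/T\to1$ and that $\psi^c_{T+1}$ satisfies 1.b and 1.c, with gradient $w_T+o_p(1)$ at $\theta_0$. Then $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{SPL}(\cdot|\cI_{T_P:T})$ merge in probability.
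\end{corollary}

The conditions on $T_E$ and $\psi^c_{T+1}$ follow from Assumptions~1 and~3.a of BHS. They force $T-T_P=o(T)$, so in a linear model with $b=0$ a suitable $\cH_T$ always exists. No gap between the subsamples is needed.

\subsection{Interval Construction}

Let $\hat G_T$ estimate $G_\infty$, and let $\hat w_T$ be the gradient of $\psi^s_{T+1}$ at $\hat\theta_T$. Let $\hat F_T$ be the image of $\hat G_T$ under $z\mapsto\hat w_T'z$. For $\gamma_1,\gamma_2>0$ with $\gamma=\gamma_1+\gamma_2<1$, the standard interval is
\[
I_\gamma^{STA}=\Big[\psi^s_{T+1}(\hat\theta_T)-\frac{\hat F_T^{-1}(1-\gamma_2)}{m_T},\ \psi^s_{T+1}(\hat\theta_T)-\frac{\hat F_T^{-1}(\gamma_1)}{m_T}\Big].
\]
For $\hat G_T=N(0,\hat\Upsilon)$ this is the usual delta-method interval.

\begin{assumption}\label{as:4}(\emph{Nondegeneracy and Consistency})
$G_\infty$ gives mass zero to every affine hyperplane, $1/\|w_T\|=O_p(1)$, and $d_{BL}(\hat G_T,G_\infty)\pto0$.
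\end{assumption}

\begin{theorem}[Asymptotic Coverage]\label{t:cov}
Under Assumptions~\ref{as:1} and~\ref{as:4},
\begin{equation}\label{e:cov}
\PP\big[I_\gamma^{STA}\ni\psi_{T+1}\,\big|\,\cG_T\big]\pto1-\gamma
\end{equation}
in each of the following cases:
\begin{enumerate}
\item Assumption~\ref{as:2} holds and $\cG_T\subseteq\cH_T$;
\item Assumption~\ref{as:3} holds and $\cG_T\subseteq\cI_{T-\bar k_T+1:T}$, with $\bar k_T$ as in Theorem~\ref{t:merge}.
\end{enumerate}
\end{theorem}

For fractional models all high-level conditions can be verified.

\begin{corollary}[Any Order of Integration]\label{c:fi}
In Example~\ref{ex:fi}, let Assumption 2.a hold and $\EE\varepsilon_t^4<\infty$. Take $\hat G_T=N(0,\hat\Upsilon)$ with
\[
\hat\Upsilon=\Big(\sum_{t=1}^Te_t(\hat\theta_T)^2\Big)\Big(\sum_{t=1}^T\frac{\partial e_t(\hat\theta_T)}{\partial\theta}\frac{\partial e_t(\hat\theta_T)}{\partial\theta'}\Big)^{-1}.
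\]
Let $\cG_T$ be generated by $\psi_{T+1}$, $w_T$ and any $o(T)$ linear combinations of $X_1,\dots,X_T$ with nonrandom coefficients. Then, whatever the value of $\delta_0$, $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{STA}(\cdot|\cG_T)$ merge in probability. Moreover, \eqref{e:cov} holds for $\cG_T$ and for any sub-$\sigma$-algebras of it.
\end{corollary}

\begin{remark}
Our assumptions and those of BHS are not nested, because we ask more of the estimator. In the second case of Theorem~\ref{t:cov}, the window may also be too short to determine the target up to $o_p(1/m_T)$. If Assumptions~1 and~3 of BHS hold and $m_T(\hat\theta_T-\hat\theta(\X_{1:T_E}))=o_p(1)$, then Lemmas~\ref{l:basic} and~\ref{l:delta} below give \eqref{e:cov} for their window $\cI_{T_P:T}$ under Assumption~\ref{as:4}.
\end{remark}

\section{Limits of the Justification}\label{s:lim}

The next result shows what happens when the main restrictions are dropped. In parts 1, 3 and 4 the innovations are standard normal.

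\begin{theorem}[Sharpness]\label{t:sharp}\leavevmode
\begin{enumerate}
\item (Dimension) In Example~\ref{ex:ar}, let $k_T/T\to\lambda\in(0,1)$. Use $\hat G_T=N(0,\hat\Upsilon)$ with $\hat\Upsilon$ consistent, and $\gamma_1=\gamma_2$. The coverage given $\cI_{T-k_T+1:T}$ converges in distribution to the nondegenerate variable
\[
\Phi\Big(\frac{z-\sqrt\lambda\,\zeta}{\sqrt{1-\lambda}}\Big)-\Phi\Big(\frac{-z-\sqrt\lambda\,\zeta}{\sqrt{1-\lambda}}\Big),\qquad \zeta\sim N(0,1),\quad z=\Phi^{-1}(1-\gamma/2).
\]
\item (Innovations) In Example~\ref{ex:ar} with $\theta_0=1/3$ and $\varepsilon_t=\pm1$ equally likely, the coverage given $X_T$ is $0$ or $1$.
\item (Orthogonality) Let $X_t=X_{t-1}+\theta_0+\varepsilon_t$, $X_0=0$, $\psi_{T+1}=X_T+\theta_0$ and $\psi^s_{T+1}(\theta)=X_T+\theta$. For $\hat\theta_T=X_T/T$ and $\hat G_T=N(0,1)$, the coverage given $X_T$ is $0$ or $1$.
\item (Estimated unit root) In the AR(1) model with $\theta_0=1$, $X_0=0$ and least squares estimation, scale the forecast errors by $\sqrt T$. Then $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{STA}(\cdot|\sigma(X_T))$ do not merge in probability.
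\item (Nonlinear models) For every sequence $k_T\to\infty$ with $k_T\le T$, there is a model satisfying Assumptions~\ref{as:1} and~\ref{as:3} in which $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{STA}(\cdot|\cI_{T-k_T+1:T})$ do not merge in probability.
\end{enumerate}
\end{theorem}

Corollary~\ref{c:fi} and parts 3 and 4 all apply to a Gaussian random walk. The justification holds when its memory parameter is estimated, and fails when its drift or its autoregressive root is estimated as above. Integration alone is thus not the obstacle. What matters is whether the conditioning variables reveal part of the estimation error.

\section{Conclusion}\label{s:con}

In linear models with Doeblin innovations and an estimator satisfying Assumptions 2.b and 2.d, the standard delta-method interval is conditionally valid without sample splitting, stationarity or weak dependence. One may condition on its target and on $o(T)$ further linear functionals, and this order cannot be increased in general. For nonlinear models, Assumption~\ref{as:3} permits some growing window but no universal rate of growth.

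As in BHS, the results hold for a fixed data generating process and in probability over the conditioning values. We have not addressed uniformity in the parameter, nor corrected intervals for autoregressive roots estimated near unity.

\appendix

\section{Lemmas and Proofs of Theorems}\label{a:A}

\subsection{Lemmas}

Lemma~\ref{l:basic} collects standard facts; its last part is the Stein--Tikhomirov argument. Lemmas~\ref{l:sample} and~\ref{l:noise} carry the proof of Theorem~\ref{t:clt}. Lemma~\ref{l:delta} is a conditional delta method along the lines of BHS.

\begin{lemma}\label{l:basic}\leavevmode
\begin{enumerate}
\item[(i)] $V_T|\cG_T\cw G$ holds if and only if $\EE[h(V_T)|\cG_T]\to\int h\,dG$ in $L^1$ for every bounded Lipschitz $h$. It suffices to check the functions $h(v)=e^{iu'v}$.
\item[(ii)] This property is preserved when $o_p(1)$ is added to $V_T$, and when $\cG_T$ is replaced by a sub-$\sigma$-algebra.
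\item[(iii)] If it holds and $\sup_T\EE\|V_T\|^2<\infty$, then $\EE[V_T|\cG_T]\to\int v\,dG(v)$ in $L^1$.
\item[(iv)] Let $V$ be real and integrable. Suppose $|\EE[F(V-ius^2)e^{iuV}]|\le\kappa$ for all $|u|\le u_0$ and all complex $\cG$-measurable $F$ with $|F|\le1$. Then $\EE|\EE[e^{iuV}|\cG]-e^{-u^2s^2/2}|\le u_0\kappa$ for $|u|\le u_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:sample}
Let $M_1,\dots,M_N$ be positive semidefinite $k\times k$ matrices and $K\ge1$. Let $\cS$ contain each of $1,\dots,N$ independently with probability $q\in(0,1)$. There is a set $\Gamma$, determined by $\cS$ and disjoint from it, such that
\[
\sum_{j\in\Gamma}M_j\preceq K\sum_{j\in\cS}M_j\qquad\text{and}\qquad \EE\big[N-|\cS\cup\Gamma|\big]\le\frac2q\Big(k+\frac NK\Big).
\]
\end{lemma}

\begin{lemma}\label{l:noise}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in $\R^L$ with a law $\mu$ that has finite second moments. Let $g$ be bounded, with $\EE g(\xi_1)=0$, $\EE[g(\xi_1)\xi_1]=0$ and $\EE g(\xi_1)^2=s^2$. Let $\eta\in\R^m$ be independent of the $\xi_j$ and have i.i.d.\ coordinates with density $\chi^2$, where $0\le\chi\in C_c^\infty(\R)$. For a nonrandom matrix $C=(C_1,\dots,C_n)$ with $m\times L$ blocks, put
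\[
W=\eta+\sum_{j=1}^nC_j\xi_j,\qquad S=\frac1{\sqrt n}\sum_{j=1}^ng(\xi_j).
\]
Then, with $c$ depending only on $\mu$, $g$ and $\chi$,
\[
\EE\big|\EE[e^{iuS}|W]-e^{-u^2s^2/2}\big|\le c\,\frac{1+(1+\|C\|_{op})\|C\|}{\sqrt n},\qquad |u|\le1 .
\]
\end{lemma}

\begin{lemma}\label{l:delta}
Let Assumption~\ref{as:1} hold. Suppose $Z_T|\cG_T\cw G_\infty$ and $w_T=\tilde w_T+o_p(1)$ with $\tilde w_T$ being $\cG_T$-measurable. Then $F_T^{2IP}(\cdot|\cI_{1:T})$ and $F_T^{STA}(\cdot|\cG_T)$ merge in probability. If Assumption~\ref{as:4} also holds, so does \eqref{e:cov}.
\end{lemma}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{t:clt}, part 1]
Rescale so that $\sigma=1$. By Lemma~\ref{l:basic}(i) we may replace $d_t$ by $u'(d_t-b\varepsilon_t)$ for a fixed $u$. It then suffices to consider scalar $d_t$ with $\EE[d_t\varepsilon_t]=0$ and variance $\upsilon$, and to prove that
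\begin{equation}\label{e:goal}
\EE\big|\EE[e^{iS_T}|\cH_T]-e^{-\upsilon/2}\big|\to0 .
\end{equation}
Fix $\epsilon\in(0,1/4)$.

\emph{Step 1: independent blocks.} For an integer $L$, put $N=\lfloor T/L\rfloor$, $\xi_j=(\varepsilon_{(j-1)L+1},\dots,\varepsilon_{jL})'$ and
\[
g_0(\xi_1)=L^{-1/2}\sum_{t=1}^L\EE[d_t|\varepsilon_1,\dots,\varepsilon_t].
\]
By independence of the innovations, the variables $d_t-\EE[d_t|\varepsilon_1,\dots,\varepsilon_t]$ and their analogues in later blocks are martingale differences for $\cF_t$. Hence
\[
\limsup_{T\to\infty}\EE\Big(S_T-N^{-1/2}\sum_{j\le N}g_0(\xi_j)\Big)^2\le\frac1L\sum_{t=1}^L\EE\big(d_t-\EE[d_t|\varepsilon_1,\dots,\varepsilon_t]\big)^2 .
\]
The right side tends to zero as $L\to\infty$, by stationarity and martingale convergence.

We have $\EE[d_t\varepsilon_l]=0$ for $l<t$ by the martingale property, for $l>t$ by independence, and for $l=t$ by assumption. Thus $g_0(\xi_1)$ is orthogonal to $\bar\xi=(1,\xi_1')'$. Bounded functions with this property approximate $g_0$ in $L^2$. Indeed, fix $M$ such that $\EE[\bar\xi\bar\xi'\ind\{\|\xi_1\|\le M\}]$ is invertible. Truncate $g_0$, and restore orthogonality by subtracting a linear combination of the coordinates of $\bar\xi\,\ind\{\|\xi_1\|\le M\}$. The coefficients vanish as the truncation level grows. We can therefore fix $L$ and a bounded $g$ orthogonal to $\bar\xi$ with
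\begin{equation}\label{e:block}
\limsup_{T\to\infty}\EE(S_T-\bar S)^2\le\epsilon^2,\qquad \bar S=N^{-1/2}\sum_{j\le N}g(\xi_j).
\end{equation}
In particular $s=(\EE g(\xi_1)^2)^{1/2}$ satisfies $|s-\sqrt\upsilon|\le\epsilon$.

\emph{Step 2: setting blocks aside.} By 2.a there are $p\in(0,1)$ and $\chi$ as in Lemma~\ref{l:noise} such that the law $\mu$ of $\xi_1$ dominates $p\nu$, where $\nu$ has density $\prod_{l\le L}\chi(x_l)^2$. Enlarge the probability space by Bernoulli marks so that the triples $(\xi_j,I_j,J_j)$, $j\le N$, are i.i.d.\ and independent of the remaining innovations, and so that:
\begin{itemize}
\item $\PP[J_j=1]=p$, and $\xi_j$ has law $\nu$ given $J_j=1$;
\item $\PP[I_j=1]=\epsilon$, and $I_j$ is independent of $(\xi_j,J_j)$.
\end{itemize}
Put $\cS=\{j:I_jJ_j=1\}$ and $\mathcal M=\sigma(I_j,I_jJ_j:j\le N)$. Let $A_{(j)}$ consist of the $L$ columns of $A_T$ that multiply $\xi_j$. Apply Lemma~\ref{l:sample} with $M_j=A_{(j)}A_{(j)}'$, $q=\epsilon p$ and $K=2/(\epsilon q)$. Set $\Gamma_0=\{j\in\Gamma:I_j=0\}$ and $n=|\Gamma_0|$. Then
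\begin{equation}\label{e:n}
\EE[N-n]\le\epsilon N+2k_T/q+\epsilon N=(2\epsilon+o(1))N .
\end{equation}
Given $\mathcal M$, the blocks are independent. Those with $I_j=0$ have law $\mu$, and those in $\cS$ have law $\nu$.

Let $S^*=N^{-1/2}\sum_{j\in\Gamma_0}g(\xi_j)$. The sum $\sum_jI_jg(\xi_j)$ has second moment $\epsilon Ns^2$. Given $\mathcal M$, the other terms omitted from $S^*$ are centred, have variance $s^2$, and are independent of each other and of that sum. Therefore
\begin{equation}\label{e:omit}
\EE(\bar S-S^*)^2=s^2\,\EE[N-n]/N .
\end{equation}

\emph{Step 3: enlarging the conditioning.} Work on the $\mathcal M$-measurable event $\mathcal E=\{n\ge N/2,\ \cS\ne\emptyset\}$. By \eqref{e:n}, $\PP[\mathcal E^c]\le4\epsilon+o(1)$. Let $A_\cS$ and $A_{\Gamma_0}$ collect the columns of the respective blocks, and let $\xi_\cS$ and $\xi_{\Gamma_0}$ be the stacked blocks. We have $A_{\Gamma_0}A_{\Gamma_0}'\preceq KA_\cS A_\cS'$, so the range of $A_{\Gamma_0}$ lies in that of $A_\cS$. With $A_\cS^+$ the Moore--Penrose inverse, $C=A_\cS^+A_{\Gamma_0}$ therefore satisfies
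\[
A_{\Gamma_0}=A_\cS C,\qquad CC'\preceq KA_\cS^+A_\cS\preceq KI,\qquad \|C\|^2\le Kk_T,
\]
the last because $C$ has rank at most $k_T$.

Put $W=\xi_\cS+C\xi_{\Gamma_0}$. The blocks in $\cS\cup\Gamma_0$ contribute exactly $A_\cS W$ to $A_T\bep$. Let $\cH^*$ be generated by $\mathcal M$ together with, on $\mathcal E$, the vector $W$ and all innovations outside these blocks, and, on $\mathcal E^c$, all innovations. Then $\cH_T\subseteq\cH^*$. Given $\mathcal M$, the outside innovations are independent of $(W,\xi_{\Gamma_0})$. Lemma~\ref{l:noise}, applied given $\mathcal M$ with $\eta=\xi_\cS$ and $u=\sqrt{n/N}$, yields
\[
\EE\Big[\ind_{\mathcal E}\,\big|\EE[e^{iS^*}|\cH^*]-e^{-ns^2/(2N)}\big|\Big]\le c\,\frac{1+2K\sqrt{k_T}}{\sqrt{N/2}}\to0 .
\]
Combine this with \eqref{e:block}--\eqref{e:omit} and condition down to $\cH_T$. The upper limit of the left side of \eqref{e:goal} is then at most
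\[
\epsilon+s\sqrt{2\epsilon}+8\epsilon+s^2\epsilon+|e^{-s^2/2}-e^{-\upsilon/2}|.
\]
Since $|s-\sqrt\upsilon|\le\epsilon$, this tends to zero with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}, part 2]
Again let $\sigma=1$, and put $a=\one/\sqrt T$, so that $U_T=a'\bep$. The $\sigma$-algebra $\cH_T^+=\cH_T\vee\sigma(U_T)$ has the form \eqref{e:H} with $k_T+1$ rows. Applying part~1 to it gives
\[
\EE[e^{iu'S_T}|\cH_T]=e^{-u'(\Upsilon-bb')u/2}\,\EE[e^{iu'bU_T}|\cH_T]+o_p(1).
\]
As $b\ne0$, the property $S_T|\cH_T\cw N(0,\Upsilon)$ is equivalent to $U_T|\cH_T\cw N(0,1)$.

Suppose the latter holds. By Lemma~\ref{l:basic}(iii) and uniform integrability of $U_T^2$, we have $\EE[U_T|\cH_T]\to0$ in $L^2$. The variable $a'P_T\bep$ is $\cH_T$-measurable with second moment at most one. Hence
\[
\|P_Ta\|^2=\EE[U_T\,a'P_T\bep]=\EE\big[\EE[U_T|\cH_T]\,a'P_T\bep\big]\to0.
\]

Conversely, let $\|P_Ta\|\to0$. The score $\rho=-f'/f$ is square integrable, with $\EE\rho(\varepsilon_t)=0$ and $\EE[\rho(\varepsilon_t)\varepsilon_t]=1$. Put $\boldsymbol\rho=(\rho(\varepsilon_1),\dots,\rho(\varepsilon_T))'$. Part~1 for $d_t=\rho(\varepsilon_t)$ and Lemma~\ref{l:basic}(iii) show that $\EE[a'\boldsymbol\rho|\cH_T^+]-U_T\to0$ in $L^1$. Let $v=(I-P_T)a$. Since $(a-v)'\boldsymbol\rho\to0$ in $L^2$,
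\begin{equation}\label{e:score}
\EE[v'\boldsymbol\rho\,|\,\cH_T^+]-U_T\to0\quad\text{in }L^1 .
\end{equation}
Let $F$ be measurable with $|F|\le1$. Because $A_Tv=0$, for all real $h$,
\[
\int F(A_Tx)e^{iua'x}f^{\otimes T}(x-hv)\,dx=e^{iuha'v}\,\EE[F(A_T\bep)e^{iuU_T}].
\]
The density $f^{\otimes T}$ has integrable weak derivatives, so its translates are differentiable in $L^1$. Differentiating at $h=0$ gives
\[
\EE[F(A_T\bep)e^{iuU_T}v'\boldsymbol\rho]=iu\,(1-\|P_Ta\|^2)\,\EE[F(A_T\bep)e^{iuU_T}].
\]
By \eqref{e:score}, $\EE[F(A_T\bep)(U_T-iu)e^{iuU_T}]\to0$, uniformly in $F$ and in bounded $u$. Lemma~\ref{l:basic}(iv) and (i) give $U_T|\sigma(A_T\bep)\cw N(0,1)$. Adjoining $\cF_0$, which is independent of $\bep$, does not change this conditional law.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:merge} and~\ref{t:cov}]
Under Assumption~\ref{as:2}, Theorem~\ref{t:clt} and Lemma~\ref{l:basic}(ii) give $Z_T|\cG_T\cw N(0,\Upsilon)=G_\infty$ for all $\cG_T\subseteq\cH_T$. Lemma~\ref{l:delta} yields the merging statement, and also \eqref{e:cov} for $\cH_T$. Conditional probabilities are bounded, so \eqref{e:cov} holds in $L^1$ and passes to sub-$\sigma$-algebras.

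Now let Assumption~\ref{as:3} hold, with dominating measure $\kappa$. Work on the sequence space with shift $\mathsf S$, and put $\tilde Z_T=m_T(\hat\theta(\X_{-T+1:0})-\theta_0)$. Take a bounded Lipschitz $h$ with $\int h\,dG_\infty=0$, and let $h_T=h(\tilde Z_T)$. Then $\EE h_T\to0$, and $h_T\circ\mathsf S^i-h_T\pto0$ for each $i$ by 3.b. For integrable $V$ and fixed $n$, stationarity gives
\[
\EE[h_TV]=\EE\Big[h_T\,\frac1n\sum_{i=1}^nV\circ\mathsf S^i\Big]+o(1).
\]
As $n\to\infty$ the average tends to $\EE V$ in $L^1$. Hence $\EE[h_TV]\to0$.

Fix $k$. By 3.a and the chain rule, $\X_{1:k}$ has a jointly measurable random density $p_k(x)$ with respect to $\kappa^{\otimes k}$, given $X_0,X_{-1},\dots$. As $h_T$ is a function of these past values,
\[
\EE\big|\EE[h_T|\X_{1:k}]\big|=\int\big|\EE[h_Tp_k(x)]\big|\,\kappa^{\otimes k}(dx).
\]
The integrand tends to zero almost everywhere and is dominated by the integrable function $\|h\|_\infty\EE p_k(x)$. Thus $\tilde Z_T|\sigma(\X_{1:k})\cw G_\infty$. By 3.b the same holds for $\tilde Z_T\circ\mathsf S^k$. By stationarity, $Z_T|\cI_{T-k+1:T}\cw G_\infty$.

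The expected $d_{BL}$ distance therefore tends to zero for each $k$, and by a diagonal argument also along some $\bar k_T\to\infty$ with $\bar k_T\le T$. Lemma~\ref{l:basic}(ii) covers shorter windows. Finally, $w(X_0,X_{-1},\dots)$ is a limit in probability of functions of finitely many coordinates. By 3.c and stationarity, $w_T$ is therefore within $o_p(1)$ of an $\cI_{T-k_T+1:T}$-measurable vector whenever $k_T\to\infty$. Lemma~\ref{l:delta} applies, and coverage passes to sub-$\sigma$-algebras as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
1. Put $n=T-k_T+1$, so that $\cI_{n:T}=\sigma(X_n,\varepsilon_{n+1},\dots,\varepsilon_T)$. Since $X_T\ne0$ almost surely, the interval covers exactly when $|Z_T|\le z\hat\Upsilon^{1/2}$. Write $S_T=S'+S''$, where $S'$ contains the terms with $t\le n$. The sum $S''$ is $\cI_{n:T}$-measurable and converges in distribution to $N(0,\lambda\Upsilon)$. Theorem~\ref{t:clt} with sample size $n$ and one row gives $S'|\sigma(X_n)\cw N(0,(1-\lambda)\Upsilon)$. The later innovations are independent of $(S',X_n)$. Hence
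\[
\big(Z_T\hat\Upsilon^{-1/2}-S''\Upsilon^{-1/2}\big)\,\big|\,\cI_{n:T}\cw N(0,1-\lambda).
\]
The limit is continuous, so the conditional cdfs converge uniformly in probability, and the formula follows. It is positive and tends to zero as $|\zeta|\to\infty$, so it is nondegenerate.

2. This is a process of the type studied by \citet{And}. Since $|X_{t-1}/3|\le1/2$, we have $\varepsilon_t=\operatorname{sign}X_t$ and $X_{t-1}=3(X_t-\varepsilon_t)$. Thus $X_T$ determines the whole sample.

3. Both the interval and the target are functions of $X_T$.

4. Here $\hat\theta_T-1$ has the sign of $\sum_tX_{t-1}\varepsilon_t=(X_T^2-\sum_t\varepsilon_t^2)/2$. With probability tending to one, the STA error therefore has the sign $s_T$ of $X_T(X_T^2-T)$. For $h_T(x)=\min\{1,\max\{0,-s_Tx\}\}$ it follows that $\int h_T\,dF_T^{STA}\pto0$. The 2IP law merges with the image of the Dickey--Fuller limit law of $T(\hat\theta_T-1)$ under multiplication by $X_T/\sqrt T$. That limit law charges both open half-lines, and $X_T/\sqrt T$ is standard normal. So $\int h_T\,dF_T^{2IP}$ does not tend to zero in probability.

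5. Let the $\varepsilon_t$ be standard normal and, for integers $n_j$ chosen below, put
\[
I_{j,t}=\ind\{\varepsilon_{t-1}+\dots+\varepsilon_{t-n_j}>0\},\qquad\sigma_t^2=1+\sum_{j\ge1}4^{-j}I_{j,t},\qquad X_t=\theta_0+\sigma_t\varepsilon_t .
\]
Take $\theta_0=0$, $\psi_{T+1}=\theta_0$, $\psi^s_{T+1}(\theta)=\theta$, and the sample mean as estimator. By the martingale central limit theorem, $(Z_T,U_T)$ is asymptotically normal with covariance $\EE\sigma_t>0$. Assumptions~\ref{as:1} and~\ref{as:3} hold, the predictive law being a mixture of normals.

Given $n_1,\dots,n_{j-1}$, choose $l_j\ge j16^j$ so large that the average of $\sum_{i<j}4^{-i}(I_{i,t}-\frac12)$ over $l_j$ consecutive times has $L^2$ norm at most $4^{-j}/j$. Then choose $n_j\ge jl_j$ with $k_{n_j}\ge l_j$. Let $T=n_j$, and let a bar denote the average over the last $l_j$ times. The average of $\sigma_t^2(\varepsilon_t^2-1)$ has variance at most $4/l_j$. Since $l_j/n_j\to0$, we also have $\overline{I_{j,t}}-\ind\{U_T>0\}\to0$ in $L^1$. Hence, as $j\to\infty$,
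\[
4^j\Big(\overline{X_t^2}-1-\frac12\sum_{i<j}4^{-i}\Big)=\ind\{U_T>0\}+R_j+o_p(1),\qquad0\le R_j\le\tfrac13 .
\]
Thus $\{U_T>0\}$ agrees with an event in $\cI_{T-k_T+1:T}$ up to vanishing probability. Merging would imply $Z_T|\cI_{T-k_T+1:T}\cw G_\infty$, and so $\EE[Z_T\ind\{U_T>0\}]\to0$ along $T=n_j$ by Lemma~\ref{l:basic}(iii). The joint normal limit shows that this expectation tends to $\EE\sigma_t/\sqrt{2\pi}>0$, a contradiction.
\end{proof}

\section{Additional Proofs}\label{a:B}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:basic}]
(i) Necessity is immediate. If the conditional characteristic functions converge in $L^1$, Fourier inversion and dominated convergence give convergence for each $h\in C_c^\infty$. Every subsequence has a further subsequence along which this holds almost surely for a countable uniformly dense family of such $h$. Along it, the conditional laws converge vaguely, hence weakly, to the probability law $G$. This proves $d_{BL}\pto0$.

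(ii) This follows from (i), because conditional expectation is an $L^1$ contraction.

(iii) Apply (i) to $V_T$ with its coordinates clipped at $\pm M$. The $L^1$ error is $O(1/M)$ uniformly in $T$.

(iv) The function $y(u)=\EE[Fe^{iuV}]$ satisfies $|y'(u)+us^2y(u)|\le\kappa$. Integrating the derivative of $e^{u^2s^2/2}y(u)$ gives $|y(u)-e^{-u^2s^2/2}\EE F|\le|u|\kappa$. Take the supremum over $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sample}]
Fix $\lambda>0$. For $x\in[0,1]^N$ put
\[
D(\cS,x)=\lambda I+\sum_{j\in\cS}M_j-\frac1K\sum_{j=1}^Nx_jM_j,
\]
and define
\[
\Psi(\cS)=\max\Big\{\log\det D(\cS,x)+\frac1K\sum_{j=1}^Nx_j:\ x\in[0,1]^N,\ D(\cS,x)\succ0\Big\}.
\]
The maximum is attained, since $x=0$ is feasible and the objective tends to $-\infty$ as $D$ becomes singular. For each value of $\cS$ choose a maximizer $x$, and write $D=D(\cS,x)$ and $\ell_j=\tr(D^{-1}M_j)$. The partial derivative of the objective in $x_j$ is $(1-\ell_j)/K$. So $x_j<1$ implies $\ell_j\ge1$, and $x_j>0$ implies $\ell_j\le1$. Expanding $\tr(D^{-1}D)=k$ gives
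\begin{equation}\label{e:trace}
\sum_{j\in\cS}\ell_j\le k+\frac1K\sum_jx_j\ell_j\le k+\frac NK .
\end{equation}
Let $\Gamma=\{j\notin\cS:x_j=1\}$. Since $D\succ0$, we have $\sum_{j\in\Gamma}M_j\preceq K(\lambda I+\sum_{j\in\cS}M_j)$.

Call $j$ \emph{pivotal} if $\Psi(\cS\cup\{j\})-\Psi(\cS\setminus\{j\})\ge\log2$. This event is independent of $\{j\in\cS\}$. For a positive semidefinite matrix $M$ we have $\det(I+M)\ge1+\tr M$. If $\tr M<1$, we also have $I-M\succ0$ and $\det(I-M)\ge1-\tr M$. Use these facts for $M=D^{-1/2}M_jD^{-1/2}$, keeping $x$ fixed.
\begin{itemize}
\item If $j\notin\cS\cup\Gamma$, then $\Psi(\cS\cup\{j\})\ge\Psi(\cS)+\log(1+\ell_j)$ and $\ell_j\ge1$. So $j$ is pivotal.
\item If $j\in\cS$ and $\ell_j<1/2$, then $\Psi(\cS\setminus\{j\})\ge\Psi(\cS)+\log(1-\ell_j)$. So $j$ is not pivotal.
\end{itemize}
By \eqref{e:trace}, $\cS$ contains at most $2(k+N/K)$ pivotal indices. Therefore
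\[
q\,\EE\big[N-|\cS\cup\Gamma|\big]\le q\sum_j\PP[j\text{ pivotal}]=\sum_j\PP[j\in\cS,\ j\text{ pivotal}]\le2\Big(k+\frac NK\Big).
\]
There are finitely many maps $\cS\mapsto\Gamma$, so one of them occurs along a sequence $\lambda\downarrow0$. That map has both stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:noise}]
Constants depend only on $\mu$, $g$ and $\chi$. Let $\xi_j^*$ be independent copies of the $\xi_j$, independent of everything else, and let $\EE^*$ integrate over them. Put $R(y)=\prod_{l\le m}\chi(y_l)$ and
\[
\Delta_j=g(\xi_j^*)-g(\xi_j),\qquad a_j=C_j(\xi_j^*-\xi_j),\qquad\Lambda_j=\frac{R(\eta-a_j)}{R(\eta)} .
\]
Note that $R(\eta)>0$ almost surely and $\EE\Lambda_j^2\le1$.

\emph{Step 1: a symmetry that preserves $W$.} Weighted by $\Lambda_j$, the law of $(W,\xi_1,\dots,\xi_n,\xi_j^*)$ is
\[
R(w-Cx)\,R(w-Cx^{(j)})\,dw\,\mu^{\otimes n}(dx)\,\mu(dx_j^*),
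\]
where $x^{(j)}$ is $x$ with $x_j$ replaced by $x_j^*$. This measure is invariant under the exchange of $x_j$ and $x_j^*$. For measurable $F$ with $|F|\le1$, antisymmetry therefore gives
\[
\EE\Big[F(W)\Lambda_j\Delta_j\big(e^{iuS}+e^{iu(S+\Delta_j/\sqrt n)}\big)\Big]=0 .
\]
Sum over $j$, divide by $2\sqrt n$ and expand the exponential. As the $\Delta_j$ are bounded and $|u|\le1$,
\[
\bigg|\EE\Big[F(W)e^{iuS}\Big(\frac1{\sqrt n}\sum_j\Lambda_j\Delta_j+\frac{iu}{2n}\sum_j\Lambda_j\Delta_j^2\Big)\Big]\bigg|\le\frac c{\sqrt n}.
\]
We have $\EE^*\Delta_j=-g(\xi_j)$, and the $\Delta_j^2$ are bounded and i.i.d.\ with mean $2s^2$. With $Q=\sum_j\EE^*[(\Lambda_j-1)\Delta_j]$, it follows that
\begin{equation}\label{e:stein}
\big|\EE[F(W)(S-ius^2)e^{iuS}]\big|\le\frac{c+\EE|Q|}{\sqrt n}+\frac cn\sum_j\EE|\Lambda_j-1| .
\end{equation}

\emph{Step 2: Fourier transform.} Let $\hat\chi$ be the unitary Fourier transform of $\chi$. Then $|\hat\chi|^2$ is a symmetric probability density with all moments finite. Let $\Xi\in\R^m$ have i.i.d.\ coordinates with this density, independent of all other variables. By Plancherel's theorem,
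\begin{equation}\label{e:Lam}
\EE(\Lambda_j-1)^2\le\EE\int\big(R(y-a_j)-R(y)\big)^2dy=\EE|e^{-i\Xi'a_j}-1|^2\le c\|C_j\|^2 .
\end{equation}
The last term in \eqref{e:stein} is thus at most $c\|C\|/\sqrt n$. In the same way,
\[
\EE Q^2\le\EE\int\Big(\sum_j\EE^*\big[\Delta_j(R(y-a_j)-R(y))\big]\Big)^2dy=\EE\Big|\sum_jQ_j\Big|^2,
\]
where $Q_j=\EE^*[\Delta_j(e^{-i\Xi'a_j}-1)]$. Given $\Xi$, the $Q_j$ are independent, and $\EE|Q_j|^2\le c\|C_j\|^2$ by the last bound in \eqref{e:Lam}. Exchanging $\xi_j$ and $\xi_j^*$ shows that the real part of $\EE[Q_j|\Xi]$ vanishes. So $\EE[Q_j|\Xi]=-i\phi(C_j'\Xi)$, where
\[
\phi(v)=\EE\big[\Delta_1\sin\big(v'(\xi_1^*-\xi_1)\big)\big].
\]
Writing $H(x)=\sum_j\phi(C_j'x)$, we obtain
\begin{equation}\label{e:Q}
\EE Q^2\le c\|C\|^2+\EE H(\Xi)^2 .
\end{equation}

\emph{Step 3: use of orthogonality.} The function $\phi$ is odd and has bounded continuous second derivatives. Moreover $\nabla\phi(0)=2\EE[g(\xi_1)\xi_1]=0$, so $\|\nabla\phi(v)\|\le c\|v\|$. Let $r_l$ be the squared norm of the $l$th row of $C$. Then
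\[
\|\nabla H(x)\|=\Big\|\sum_jC_j\nabla\phi(C_j'x)\Big\|\le c\|C\|_{op}\|C'x\|,\qquad|\partial_l^2H(x)|\le c\,r_l .
\]
Let $\Xi^{[l]}$ be $\Xi$ with its $l$th coordinate set to zero. Taylor's formula gives
\[
|H(\Xi)-H(\Xi^{[l]})|\le|\Xi_l|\,|\partial_lH(\Xi^{[l]})|+c\,r_l\Xi_l^2,\qquad|\partial_lH(\Xi^{[l]})|\le|\partial_lH(\Xi)|+c\,r_l|\Xi_l| .
\]
Since $\Xi_l$ is independent of $\Xi^{[l]}$, these bounds imply
\[
\EE\big(H(\Xi)-H(\Xi^{[l]})\big)^2\le c\,\EE\big(\partial_lH(\Xi)\big)^2+c\,r_l^2.
\]
Also $\EE H(\Xi)=0$, because $H$ is odd and $\Xi$ is symmetric. By the Efron--Stein inequality,
\[
\EE H(\Xi)^2\le c\,\EE\|\nabla H(\Xi)\|^2+c\sum_lr_l^2\le c\|C\|_{op}^2\|C\|^2,
\]
where we used $r_l\le\|C\|_{op}^2$ and $\sum_lr_l=\|C\|^2$. Insert this in \eqref{e:Q} and \eqref{e:stein}, and apply Lemma~\ref{l:basic}(iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:delta}]
Write $G^w$ for the image of a law $G$ under $z\mapsto w'z$. Then
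\begin{align*}
d_{BL}(G^w,\tilde G^w)&\le(1+\|w\|)\,d_{BL}(G,\tilde G),\\
d_{BL}(G^w,G^v)&\le\int\min\{2,\|w-v\|\|z\|\}\,dG(z).
\end{align*}
Adding $R_T=o_p(1)$ to a variable moves its conditional law by at most the conditional expectation of $\min\{2,|R_T|\}$, which is $o_p(1)$. By Assumption~\ref{as:1} and Taylor's formula,
\[
D_T:=m_T\big(\psi^s_{T+1}(\hat\theta_T)-\psi_{T+1}\big)=\tilde w_T'Z_T+o_p(1),\qquad\hat w_T=\tilde w_T+o_p(1).
\]
Likewise, the 2IP error is $w_T'm_T(\hat\theta(\Y_{1:T})-\theta_0)+o_p(1)$, where $w_T$ is $\cI_{1:T}$-measurable and $\Y_{1:T}$ is independent of $\cI_{1:T}$. Hence $F_T^{STA}$ and $F_T^{2IP}$ both merge in probability with $F_T^\circ=G_\infty^{\tilde w_T}$. This proves the first claim.

Under Assumption~\ref{as:4}, $\hat F_T$ also merges with $F_T^\circ$. Since $G_\infty$ charges no hyperplane, $(w,\tau)\mapsto G_\infty^w(\tau)$ is continuous for $w\ne0$. Together with tightness, this makes the cdfs $G^w_\infty$ with $1/M\le\|w\|\le M$ uniformly equicontinuous for each $M$. The L\'evy distance is at most $2d_{BL}^{1/2}$, and both $\|\tilde w_T\|$ and $1/\|\tilde w_T\|$ are $O_p(1)$. Consequently
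\[
\sup_\tau|F_T^{STA}(\tau|\cG_T)-F_T^\circ(\tau)|\pto0,\qquad\sup_\tau|\hat F_T(\tau)-F_T^\circ(\tau)|\pto0 .
\]
Fix $u\in(0,1)$ and $0<\epsilon<\min\{u,1-u\}$. With probability tending to one, $F_T^\circ$ is continuous and $\hat F_T^{-1}(u)$ lies between the $(u-\epsilon)$- and $(u+\epsilon)$-quantiles of $F_T^\circ$. These quantiles are $\cG_T$-measurable. So $\PP[D_T\le\hat F_T^{-1}(u)|\cG_T]$ and $\PP[D_T<\hat F_T^{-1}(u)|\cG_T]$ are both within $\epsilon+o_p(1)$ of $u$. Taking $u=1-\gamma_2$ and $u=\gamma_1$ and letting $\epsilon\downarrow0$ gives \eqref{e:cov}.
\end{proof}

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:spl}]
As $T_E/T\to1$, Assumption 2.b gives $\sqrt T(\hat\theta(\X_{1:T_E})-\theta_0)=S_T+o_p(1)$. By Taylor's formula, the scaled SPL and STA errors both equal $w_T'S_T+o_p(1)$. Their laws given $\cI_{T_P:T}$ therefore merge in probability. By Theorem~\ref{t:clt} and Lemma~\ref{l:basic}(ii), Lemma~\ref{l:delta} applies with $\cG_T=\cI_{T_P:T}$ and $\tilde w_T=\partial\psi^c_{T+1}(\theta_0)/\partial\theta$. The triangle inequality finishes the proof.
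\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fi}]
We use one external result. By Theorem~2.1 of \citet{HR}, the estimator in Example~\ref{ex:fi} is consistent for every $\delta_0$ when the innovations are i.i.d.\ and centred with finite fourth moment. It remains to check Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:4}.

We have $e_t(\theta_0)=\varepsilon_t+r_t$, where $r_t$ is $\cF_0$-measurable with geometrically decaying $L^2$ norm. Since $\psi^s_{T+1}(\theta)=X_{T+1}-e_{T+1}(\theta)$ and $\psi_{T+1}=X_{T+1}-\varepsilon_{T+1}$, this gives 1.c. Next,
\[
e_t(\theta)=\sum_{j=0}^{t-1}c_j(\theta)(\varepsilon_{t-j}+r_{t-j}),\qquad\sum_{j\ge0}c_j(\theta)z^j=\frac{\pi(z;\theta)}{\pi(z;\theta_0)} .
\]
The last function is $(1-z)^{\delta-\delta_0}$ times a rational function analytic on a disc of radius greater than one. On a small ball around $\theta_0$ with $|\delta-\delta_0|\le1/4$, the $c_j(\theta)$ and their derivatives of any fixed order are therefore uniformly $O(j^{-2/3})$. Hence $e_t(\theta)$ and each of its derivatives are bounded in $L^2$, uniformly in $t$ and $\theta$. By Sobolev's inequality, their suprema over the ball are also bounded in $L^2$, uniformly in $t$. This proves 1.b. It also shows that the third derivatives of $\mathcal Q_T(\theta)=(2T)^{-1}\sum_{t\le T}e_t(\theta)^2$ are $O_p(1)$ uniformly on the ball.

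Put $V_t=\sum_{j\ge1}\nabla c_j(\theta_0)\varepsilon_{t-j}$ and $\Sigma=\EE[V_tV_t']$. Then $\nabla e_t(\theta_0)-V_t\to0$ in $L^2$. Because $c_0=1$, all derivatives of $e_t$ are $\cF_{t-1}$-measurable. Orthogonality of martingale differences and the ergodic theorem now give
\[
\sqrt T\,\nabla\mathcal Q_T(\theta_0)=\frac1{\sqrt T}\sum_{t=1}^TV_t\varepsilon_t+o_p(1),\qquad\nabla^2\mathcal Q_T(\theta_0)\pto\Sigma .
\]
Up to sign, the generating functions of the coordinates of $V_t$ are $\log(1-z)$, $z^i/\alpha_0(z)$ for $1\le i\le\deg\alpha_0$, and $z^i/\beta_0(z)$ for $1\le i\le\deg\beta_0$. They are linearly independent, because the first is not rational and $\alpha_0,\beta_0$ are coprime. Thus $\Sigma\succ0$.

Consistency and an expansion of the first-order condition yield 1.a and 2.b with
\[
d_t=-\Sigma^{-1}V_t\varepsilon_t,\qquad\Upsilon=\sigma^2\Sigma^{-1}\succ0,\qquad b=-\sigma\Sigma^{-1}\EE V_t=0 .
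\]
So 2.d holds. The model is linear, so 2.c holds for some $\cH_T\supseteq\cG_T$. The uniform derivative bounds and the ergodic theorem give $\hat\Upsilon\pto\Upsilon$.

Finally, $w_T=-V_{T+1}+o_p(1)$, and the $\delta$-coordinate of $-V_t$ is $\sum_{j\ge1}\varepsilon_{t-j}/j$. By 2.a, each innovation can be represented as drawn from a uniform law with a fixed positive probability. Almost surely at least one of them is so drawn, and hence this sum has no atoms. By stationarity of $V_t$, $1/\|w_T\|=O_p(1)$. Assumption~\ref{as:4} follows, and Theorems~\ref{t:merge} and~\ref{t:cov} apply.
\end{proof}

\end{document}
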